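# The Minimax Rate of Agnostic Least-Squares Transfer Through a Shared Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much $M$ source tasks with $n$ examples each can help on a new task with $n_0$ examples. Tasks are drawn independently from an arbitrary distribution, labels and features have norm at most one, and the loss is quadratic. The learner competes with the best of $2^h$ shared operators, each combined with the best task-specific terminal map in the unit ball of a Hilbert space. In the worst case over operator classes, the minimax excess risk over all learning algorithms is, up to absolute constants,

$$
\frac1{\sqrt{n_0}}+\min\left\{1,\ \frac h{n_0},\ \frac h{M\min\{n,n_0\}}+\Big(\frac h{Mn^2}\Big)^{1/3}+\frac1{n\log(e+M/(hn))}+\frac1{n^2}\right\}.
$$

No task diversity, realizability or covariance condition is needed. The term $n^{-1/2}$ of classical transfer bounds can therefore be lowered to $1/n$ with $hn$ tasks and to $1/n^2$ with exponentially many, and no number of tasks lowers it further. The lower bound uses environments with different optimal operators whose source data have exactly the same distribution. For the absolute loss and $h\ge20n_0$, the same construction shows that $n^{-1/2}$ cannot be improved by more than a factor of order $\sqrt{\log(e+Mn/h)}$.

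## 1 Introduction

A representation is often trained on many small tasks and then adapted to one task for which more data are available. The classical theory of this procedure fits a shared representation together with one head per source task (Baxter, 2000; Maurer et al., 2016). For $2^h$ candidate representations and norm-bounded linear heads, that argument gives an excess risk of order

$$
n_0^{-1/2}+n^{-1/2}+\sqrt{h/M}. \tag{1}
$$

The second term requires every source task to be as large as the target. The third gains nothing from the examples within a task.

Mohammadigohari et al. (2026) describe transfer in operator-theoretic terms. The shared object is an operator $T$ between function spaces, such as the product of the Koopman operators of a network, and each task supplies a terminal map $g$. Their Proposition 1 bounds the target excess risk by $A_{\widehat T}(B)+O(n_0^{-1/2})$, where $A_{\widehat T}(B)$ is the approximation error of the learned operator. The bound is conditional on $\widehat T$, so it leaves open what the source data achieve.

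**A minimax perspective.** We ask for the best guarantee available to any learner. The learner may freeze an operator, fine-tune it on the target, combine several operators, or leave the operator class. This generality matters for lower bounds. Two operators that cannot be ranked from source data can still be used together, so hardness of selection does not imply hardness of transfer.

**Overview of results.** Suppose that $n\le n_0$. For the squared loss, under the boundedness assumptions of Section 3, the part of the minimax rate that depends on the source data has four regimes.

| Number of source tasks | Source term, up to constants |
|---|---|
| $M\le h/\sqrt n$ | $h/(Mn)$ |
| $h/\sqrt n\le M\le hn$ | $(h/(Mn^2))^{1/3}$ |
| $hn\le M\le hne^n$ | $1/\big(n\log(e+M/(hn))\big)$ |
| $M\ge hne^n$ | $1/n^2$ |

The rate $n_0^{-1/2}$ of a learner who is told the best operator is thus attained with about $h\sqrt{n_0}$ source tasks of size $\sqrt{n_0}$. With enough tasks, size $n_0^{1/4}$ suffices, and for large operator classes this order is necessary.

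**Our contributions.**

- **The minimax rate.** For the squared loss we prove matching upper and lower bounds for all $M,n,n_0,h$, in the worst case over operator classes (Theorem 1).
- **Scores for small tasks.** We estimate the quality of an operator far more accurately than a head can be fitted, with the exponential bounds needed to aggregate many operators (Section 5).
- **Exact indistinguishability.** We show that $O(n^2)$ task-specific exceptions, on average, can hide a shared rule from every sample of size $n$ (Section 6). This also gives a lower bound for the absolute loss (Theorem 2).
- **Deep networks with Brownian terminal maps.** We obtain a transfer bound in every dimension in terms of a parameter count. It requires neither invertible layers nor a Sobolev exponent (Corollary 1).

## 2 Related Works

**Learning to learn.** Our sampling model and benchmark are those of Baxter (2000) and Maurer et al. (2016). Exponential weighting of representations across tasks is used by Alquier et al. (2017), and has a Bayesian precursor in Baxter (1997). When $n=n_0$, our rate is $n^{-1/2}+\min\{1,h/(Mn)\}$, which standard aggregation attains. The new phenomena occur for $n\ll n_0$. Du et al. (2021) and Tripuraneni et al. (2020) pool all $Mn$ examples under well-specification and task diversity. Chua et al. (2021) show that fine-tuning can outperform a frozen representation.

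**Few examples per task.** The closest work on this question is Aliakbarpour et al. (2024). For halfspaces over a $d$-dimensional linear representation, they show that $d+2$ examples per task suffice in the realizable case. In the agnostic case, their proper and improper learners use about $d/\varepsilon^2$ examples per task for accuracy $\varepsilon$. They do not treat least-squares heads.

**Estimating risk without learning.** Kong & Valiant (2018) estimate the risk of the best linear predictor by polynomial approximation of an inverse covariance. Their bias decays as the inverse square of the degree, and our term $n^{-2}$ has the same origin. Their variance bounds require distributional assumptions that are absent here. Logarithmic gains from many small samples also occur in learning populations of parameters (Vinayak et al., 2019), and moment matching is a standard route to lower bounds (Wu & Yang, 2019).

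**Other tools.** We use the energy inequalities of the least-mean-squares algorithm (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Our use of pairs of predictors is related to star and $Q$-aggregation (Audibert, 2007; Dai et al., 2012). The lower bound uses completely random measures (Kingman, 1967) and the usual second-moment calculation for random signs.

## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 describes the operators, and Section 3.3 defines the minimax risk.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a distribution $w$ on a finite set and $\eta>0$, the soft minimum is

$$
\operatorname{smin}_{\eta,w}(z):=-\frac1\eta\log\sum_Tw_Te^{-\eta z_T}
=\min_\pi\Big\{\sum_T\pi_Tz_T+\frac{\mathrm{KL}(\pi\|w)}\eta\Big\}. \tag{2}
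$$

The minimum is over distributions $\pi$ and is attained at $\pi_T\propto w_Te^{-\eta z_T}$.

### 3.2 Shared operators

Let $\mathcal H_{\rm out}$ be a separable Hilbert space of terminal maps. A shared operator is a linear map $T$ sending $g\in\mathcal H_{\rm out}$ to a measurable function $Tg:\mathcal X\to\mathbb R^m$. Write $\Phi_T(x)g:=(Tg)(x)$. The main example is the Koopman operator $\mathcal K_\phi g=g\circ\phi$ of a network $\phi$.

**Assumption 1.** *The class $\mathcal T$ contains at most $2^h$ operators, and $\|\Phi_T(x)\|\le1$ for all $T\in\mathcal T$ and $x\in\mathcal X$. Labels lie in the unit ball of $\mathbb R^m$.*

If $T$ maps into a vector-valued reproducing kernel Hilbert space (RKHS) with kernel $K$, then $\|\Phi_T(x)\|\le\|T\|\,\|K(x,x)\|^{1/2}$.

### 3.3 Minimax transfer risk

A task is a distribution $\mu$ of $(x,y)$. Put

$$
R_\mu(f):=\mathbb E_\mu\|y-f(x)\|^2,\qquad V(\mu,T):=\min_{\|g\|\le1}R_\mu(Tg).
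$$

An environment is a distribution $\rho$ over tasks. Tasks $\mu_0,\dots,\mu_M$ are drawn independently from $\rho$. The learner receives $n$ independent examples from each of $\mu_1,\dots,\mu_M$ and $n_0$ from $\mu_0$. It knows $\mathcal T$, may randomize, and returns any measurable function $\widehat f$.

**Definition 1** (minimax transfer risk).

$$
\mathfrak E(M,n,n_0,h):=\sup_{\mathcal T}\ \inf_{\widehat f}\ \sup_\rho\Big\{\mathbb E R_{\mu_0}(\widehat f)-\min_{T\in\mathcal T}\mathbb E_{\mu\sim\rho}V(\mu,T)\Big\}.
$$

*The first supremum is over all $\mathcal X,m,\mathcal H_{\rm out},\mathcal T$ satisfying Assumption 1. The expression in braces is the excess risk.*

After subtracting the Bayes risk, $V(\mu,T)$ is the approximation error $A_T(1)$ of Mohammadigohari et al. (2026). The benchmark is therefore the best average approximation error in the class.

## 4 The Minimax Rate for the Squared Loss

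### 4.1 Matching upper and lower bounds

Define

$$
\varepsilon_\star:=\frac1{\sqrt{n_0}}+\min\left\{1,\ \frac h{n_0},\ \frac h{M\min\{n,n_0\}}+\Big(\frac h{Mn^2}\Big)^{1/3}+\frac1{n\log(e+M/(hn))}+\frac1{n^2}\right\}. \tag{3}
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all positive integers $M,n,n_0,h$,*

$$
c\,\varepsilon_\star\le\mathfrak E(M,n,n_0,h)\le C\varepsilon_\star.
$$

*The lower bound holds with $m=1$ and finite $\mathcal X$.*

The term $n_0^{-1/2}$ is the cost of fitting the target head. The term $h/n_0$ is the cost of ignoring the source tasks and learning the operator from the target alone.

### 4.2 Deep networks with Brownian terminal maps

Let $\mathcal H_{\rm out}$ be the vector-valued RKHS on $\mathbb R^d$ with kernel $\frac12(\|z\|+\|z'\|-\|z-z'\|)\mathbf M$, where $0\preceq\mathbf M\preceq I$.

**Corollary 1.** *Let $\phi_\vartheta$, for $\vartheta\in\Theta\subset[-1,1]^P$, be networks with values in the unit ball of $\mathbb R^d$. Assume that $\|\phi_\vartheta(x)-\phi_{\vartheta'}(x)\|\le\Lambda\|\vartheta-\vartheta'\|_\infty$ for all $x$. There is a learner such that, in every environment with $\|y\|\le1$,*

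$$
\mathbb ER_{\mu_0}(\widehat f)\le\inf_{\vartheta\in\Theta}\mathbb E_{\mu\sim\rho}\min_{\|g\|\le1}R_\mu(g\circ\phi_\vartheta)+C\varepsilon_\star,
$$

*where $h=\lceil P\log_2(2+2\Lambda n_0)\rceil$ in (3).*

**Remark 1.** *Products of layer norms enter the additive term only through $\log\Lambda$. The layers may be singular, and the activations need not be smooth or invertible.*

## 5 Shared Operator Learning and Transfer

The learner turns the source data into a prior on $\mathcal T$ and then aggregates on the target. Both stages use the least-mean-squares recursion with step $\gamma\in(0,1]$:

$$
g_0=0,\qquad g_i=g_{i-1}+\gamma\Phi_i^*(y_i-\Phi_ig_{i-1}),\qquad\Phi_i:=\Phi_T(x_i). \tag{4}
$$

### 5.1 The target stage

Let $V_\lambda(\mu,T):=\min_g\{R_\mu(Tg)+\lambda\|g\|^2\}$, and let $f_{\lambda,T}$ be the image under $T$ of the minimizer. For functions $(f_T)$, put $\operatorname{Var}_\pi(f):=\sum_T\pi_T\|f_T-\sum_{T'}\pi_{T'}f_{T'}\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Define

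$$
\Psi_\lambda(\mu,w):=\min_\pi\Big\{\sum_T\pi_TV_\lambda(\mu,T)-\frac12\operatorname{Var}_\pi(f_\lambda)+\frac{16}{n_0}\mathrm{KL}(\pi\|w)\Big\}.
$$

**Proposition 1.** *Let $\lambda n_0\ge2$. For every prior $w$ there is a learner, using only the target sample, such that $\mathbb ER_\mu(\widehat f)\le\Psi_\lambda(\mu,w)+2/(\lambda n_0)$ for every task $\mu$.*

### 5.2 From scores to a prior

**Definition 2** (score). *A family $(Z_T)_{T\in\mathcal T}$ of statistics of $n$ examples is a $(k,\eta)$-score with constant $C_0$ if, for every task $\mu$, operator $T$ and prior $w$,*

$$
\mathbb EZ_T\le V(\mu,T)+C_0/k, \tag{S1}
$$

$$
\mathbb E\operatorname{smin}_{\eta,w}(Z)\ge\Psi_{1/(6k)}(\mu,w)-C_0/k. \tag{S2}
$$

**Proposition 2.** *If such a score exists and $12k\le n_0$, then some learner has, in every environment, excess risk at most*

$$
\frac{2C_0}k+\frac{12k}{n_0}+\frac h{\eta M}.
$$

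### 5.3 Two scores

Both scores are built from

$$
Y_i:=\langle y_i,\ y_i-\Phi_ig_{i-1}\rangle.
$$

The squared prediction error is quadratic in $g_{i-1}$, so its mean includes the variance of the fitted head. The statistic $Y_i$ is affine in $g_{i-1}$, and its mean depends only on the average iterate.

The first score also uses $\widehat L_T$, the average online squared loss of projected gradient descent on $\{\|g\|\le1\}$, started at zero with step $1/(4\sqrt n)$.

**Proposition 3.** *There are absolute constants $c_0\in(0,1/12]$ and $\theta>0$ with the following property. If $n\le n_0$, $\sqrt n\le k\le c_0n$ and $\gamma=k/n$, then*

$$
Z_T:=\max\Big\{\frac1n\sum_{i=1}^nY_i,\ \widehat L_T-6\gamma\Big\}
$$

*is a $\big(k,\theta n^2/(3k^2)\big)$-score with an absolute constant.*

The second score extrapolates the sequence $\mathbb EY_i$ beyond the sample size. Its coefficients $\omega_j$ are given in Lemma C3.

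**Proposition 4.** *There is an absolute constant $C_1\ge16$ with the following property. Let $r$ be an integer with $2\le r\le n$, and let $l=\lfloor n/r\rfloor$ and $\gamma=1$. Then*

$$
Z_T:=\sum_{j=0}^{r-1}\frac{\omega_j}l\sum_{i=jl+1}^{(j+1)l}Y_i
$$

*is an $(lr^2,C_1^{-r})$-score with an absolute constant.*

## 6 Lower Bounds for Arbitrary Learners

### 6.1 Hiding a shared rule

The next result adds atoms to a distribution $P_+$. Afterwards, a sample of size $r$ carries no information about how $P_+$ differs from a fixed reference distribution.

**Proposition 5.** *Let $r\ge2$, and let $P_+,P_-$ be distributions on a finite set $\Omega$. There is a random distribution*

$$
\xi=\frac1S\Big(P_++\sum_{i=1}^Qa_i\delta_{o_i}\Big),\qquad a_i>0,\qquad S=1+\sum_{i=1}^Qa_i,
$$

*with the following properties.*

1. *The law $\mathbb E\xi^{\otimes r}$ depends on $P_+,P_-$ only through $(P_++P_-)/2$.*
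2. *$\mathbb EQ\le768r^2$ and $\mathbb ES\le769$.*
3. *The law of the weights $(a_i)_{i\le Q}$ depends only on $r$. Given the weights, the points $o_i$ are independent, and each has law $P_+$ or $P_-$.*

We apply this with $P_\pm$ uniform on the examples whose label equals $\pm z_j$, where $z\in\{\pm1\}^{2^h}$ is part of the input. Their average does not depend on $j$. With $r=n$, the source data consequently have the same law for every $j$, regardless of $M$.

A head on the correct operator predicts $z_j$ and memorizes the atoms. This fits in the unit ball when the signal has size about $1/n$. A learner who does not know $j$ can also memorize atoms, but it fails on the component $P_+$.

### 6.2 The absolute loss

Let $\mathfrak E_{\rm abs}$ be the quantity in Definition 1 with $m=1$ and loss $|y-f(x)|$.

**Theorem 2.** *For all positive integers $M,n,n_0,h$ with $h\ge20n_0$,*

$$
\mathfrak E_{\rm abs}(M,n,n_0,h)\ge\frac c{\sqrt{n\min\{n,\ \log(e+Mn/h)\}}}.
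$$

**Remark 2.** *The bounds of Maurer et al. (2016) concern Lipschitz losses. When $h\ge20n_0$ and $M/h$ is polynomial in $n$, Theorem 2 shows that no algorithm improves the term $n^{-1/2}$ for the absolute loss by more than $O(\sqrt{\log n})$.*

## 7 Limitations

The lower bounds are worst-case statements over operator classes, and the hard class depends on the sample sizes. A particular kernel or architecture may admit faster rates, so Corollary 1 is only an upper bound. Our learner enumerates pairs of operators and is not efficient in $h$. The guarantees hold in expectation, and the target must come from the source environment. The radius of the heads and the range of the labels are both normalized to one. For the absolute loss with an unlimited number of tasks, a gap remains between $n^{-1}$ and $n^{-1/2}$.

## 8 Conclusion

For bounded least-squares problems, we determined the minimax risk of agnostic transfer through a finite class of shared operators. A source task can inform the choice of operator long before it is large enough to fit its own head. For a sufficiently large target sample and operator class, the per-task sample sizes $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ mark three transitions at accuracy $\varepsilon$. Below the first, the total number of source examples must grow. Below the second, the number of tasks grows exponentially. Below the third, no number of tasks suffices.

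## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. Machine Learning, 1997.
- J. Baxter. A model of inductive bias learning. JAIR, 2000.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- K. Chua, Q. Lei, J. D. Lee. How fine-tuning allows for effective meta-learning. NeurIPS, 2021.
- D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Annals of Statistics, 2012.
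- S. Du, W. Hu, S. Kakade, J. D. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.
- J. F. C. Kingman. Completely random measures. Pacific J. Math., 1967.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.
- M. Mohammadigohari, T. Borsani, G. Di Fatta. Operator-based generalization bounds for multitask deep learning, 2026. See also the version arXiv:2608.15982, whose numbering differs.
- N. Tripuraneni, M. I. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS, 2020.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
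- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# A Additional Notations

Fix $\mu$ and $T$. Let $A:\mathcal H_{\rm out}\to L^2(\mu;\mathbb R^m)$ be the contraction $g\mapsto Tg$, and let $\Sigma=A^*A$. Regard the label $y$ as an element of $L^2(\mu;\mathbb R^m)$, and let $\nu$ be the spectral measure of $AA^*$ at $y$. It is supported on $[0,1]$. Write $\mathbb E_i$ for conditioning on the first $i$ examples.

Averaging (4) gives $\mathbb Eg_s=\gamma A^*\sum_{j<s}(I-\gamma AA^*)^jy$. Together with the ridge formula, this yields

$$
V_\lambda=\int\frac\lambda{t+\lambda}\,d\nu,\qquad
\mathbb EY_i=\int(1-\gamma t)^{i-1}d\nu,\qquad
\|\mathbb Eg_s\|^2=\int\frac{(1-(1-\gamma t)^s)^2}t\,d\nu. \tag{5}
$$

For $k>0$, set $\Delta:=\int\min\{kt,1/(kt)\}\,d\nu$. The last identity implies

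$$
\|\mathbb Eg_s\|^2\le k\Delta\qquad\text{whenever }\gamma s\le k. \tag{6}
$$

We use two elementary facts. First, $e^x\le1+x+x^2$ for $x\le1$. Second, $v\mapsto e^{-\|y-v\|^2/8}$ is concave on the unit ball when $\|y\|\le1$, as its Hessian shows.

# B Proofs

The lemmas used below are proved in Appendix C.

## B.1 Proof of Proposition 1

For each pair $(T,T')$, run (4) with $\gamma=1/(\lambda n_0)\le1/2$ and the contractive feature map

$$
(g,g')\mapsto\big(\Phi_T(x)g+\Phi_{T'}(x)g'\big)/\sqrt2.
$$

Write $\ell_i$ for the squared loss on example $i$. For any head $g$ in the product space, expanding the square gives

$$
\|g_i-g\|^2\le\|g_{i-1}-g\|^2+\gamma\ell_i(g)-\gamma(1-\gamma)\ell_i(g_{i-1}).
$$

Let $v\le1$ be the ridge value of the pair. Summing and taking expectations bounds the average online loss by $v/(1-\gamma)\le v+2\gamma$.

Take as a head the two individual ridge minimizers, each divided by $\sqrt2$. The parallelogram identity gives

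$$
v\le\tfrac12V_\lambda(\mu,T)+\tfrac12V_\lambda(\mu,T')-\tfrac14\|f_{\lambda,T}-f_{\lambda,T'}\|_\mu^2.
$$

Under $\pi\otimes\pi$, the right side has mean $\sum_T\pi_TV_\lambda(\mu,T)-\frac12\operatorname{Var}_\pi(f_\lambda)$.

Project all predictions onto the unit ball, which does not increase their losses. Aggregate them by exponential weights with rate $1/8$ and prior $w\otimes w$. By exp-concavity, the aggregate's loss at each step is at most the current soft minimum of the pairs' losses, and these soft minima telescope (Cesa-Bianchi & Lugosi, 2006, Section 3.3). By (2), the cumulative regret against $\pi\otimes\pi$ is at most $16\,\mathrm{KL}(\pi\|w)$.

Return the average of the $n_0$ successive aggregate predictors. Convexity of the risk completes the proof. ∎

## B.2 Proof of Proposition 2

Let $Z^t$ be the scores on source task $t$, and let $w_T^t\propto\exp(-\eta\sum_{s<t}Z_T^s)$. Telescoping gives, for every $T$,

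$$
\sum_{t=1}^M\operatorname{smin}_{\eta,w^t}(Z^t)\le\sum_{t=1}^MZ_T^t+\frac h\eta.
$$

The prior $w^t$ is independent of task $t$ and its sample. Also, $(\mu_t,w^t)$ has the same law as $(\mu_0,w^t)$. Hence (S1) and (S2) imply

$$
\frac1M\sum_t\mathbb E\Psi_{1/(6k)}(\mu_0,w^t)\le\mathbb E_{\mu\sim\rho}V(\mu,T)+\frac{2C_0}k+\frac h{\eta M}.
$$

Draw $t$ uniformly and apply Proposition 1 with prior $w^t$ and $\lambda=1/(6k)$. ∎

## B.3 Proof of Proposition 3

Put $\lambda=1/(6k)$. The assumption $k\ge\sqrt n$ gives $\gamma\ge n^{-1/2}\ge1/k$. The constants $c,C$ in this proof do not depend on $c_0$ or $\theta$, which are chosen sufficiently small.

Fix $\mu$ and $T$. Let $g^\circ$ minimize the risk on the unit ball, and let $\widehat R$ be its empirical risk. Use the notation of Lemma C1 with $s=n$, so that $\|e_i\|\le2$. Define

$$
X:=\widehat R-\frac1n\sum_iY_i,\qquad X_j:=\mathbb E_jX,\qquad
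H:=2+\max_{j\le n}\|\bar\delta_j\|,\qquad\Gamma:=V+\lambda-V_\lambda.
$$

The ridge objective at $g^\circ$ is at most $V+\lambda$. Expanding this objective around its minimizer gives

$$
\|Tg^\circ-f_{\lambda,T}\|_\mu^2\le\Gamma. \tag{7}
$$

*Step 1: the mean.* By (5), $X_0=V-\int p\,d\nu$, where

$$
p(t)=\frac1n\sum_{i<n}(1-\gamma t)^i=\frac{1-(1-\gamma t)^n}{kt}.
$$

Since $(1-\gamma t)^n\le(1+kt)^{-1}$, we have $1/p-1\le kt$.

We also have $1/p-1\ge kt/6$. For $kt\ge2$ this follows from $p\le1/(kt)$. For $kt\le2$, convexity in $i$ gives $p\le\frac12\big(1+(1+kt/2)^{-1}\big)$, which implies the same bound.

Lemma C2 therefore applies. By (6), $H^2\le C(1+k\Delta)$, and so

$$
\frac{cH^2-C}k\le X_0\le\Gamma+\frac{C-cH^2}k. \tag{8}
$$

*Step 2: energy and variance.* Since $\gamma\le1/2$,

$$
\|\delta_i\|^2-\|\delta_{i-1}\|^2
\le2\gamma\langle u_i,e_i-u_i\rangle+\gamma^2\|e_i-u_i\|^2
\le2\gamma\langle e_i,u_i\rangle-\gamma\|u_i\|^2+8\gamma^2.
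$$

Lemma C1 gives $\gamma\sum_i\langle e_i,u_i\rangle=kX+\langle g^\circ,g_n\rangle$. Moreover, $2\langle g^\circ,g_n\rangle\le4+\frac12\|\delta_n\|^2$. Summing, and using $\|\delta_0\|\le1$ and $k\gamma\ge1$, we obtain

$$
\tfrac12\|\delta_n\|^2+\gamma\sum_{i\le n}\|u_i\|^2\le k(2X+13\gamma). \tag{9}
$$

In particular, $X\ge-7\gamma$.

For a sequence $z=(z_i)$, define the seminorm $\mathcal N_j$ by $\mathcal N_j(z)^2:=\frac12\|z_n\|^2+\gamma\sum_{i=j}^{n-1}\|Az_i\|_\mu^2$. Conditioning (9) and applying Jensen's inequality gives

$$
\gamma\sum_{i\le j}\|u_i\|^2+\mathcal N_j(\mathbb E_j\delta)^2\le k(2X_j+13\gamma). \tag{10}
$$

For $i\ge j$, the sequence $z_i=\mathbb E_j\delta_i-\bar\delta_i$ satisfies $z_{i+1}=(I-\gamma\Sigma)z_i$. Thus $\|z_i\|^2-\|z_{i+1}\|^2\le2\gamma\|Az_i\|_\mu^2$, and $\|z_j\|^2\le2\mathcal N_j(z)^2$. Applying (10) at times $j$ and $0$ yields

$$
\|\delta_j-\bar\delta_j\|^2\le8k(X_j+X_0+13\gamma). \tag{11}
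$$

The variables of Lemma C1 satisfy $|D_i'|\le H\|u_i\|$ and $|D_i''|\le2\|\Phi_i\bar\delta_{n-i}\|$. By (9), (10) and orthogonality of martingale differences,

$$
\sum_i\mathbb E(D_i'')^2\le4n(2X_0+13\gamma),\qquad
\operatorname{Var}X\le\frac{4H^2}n(2X_0+13\gamma). \tag{12}
$$

*Step 3: proof of (S1).* Gradients on the unit ball have norm at most $4$. Projected gradient descent with step $a$ therefore has regret at most $1/(2a)+8an$ (Zinkevich, 2003). With $a=1/(4\sqrt n)$, this gives $\widehat L_T\le\widehat R+4\gamma$. Hence

$$
\widehat R-Z_T=\min\{X,\ \widehat R-\widehat L_T+6\gamma\}\ge\min\{X,2\gamma\}. \tag{13}
$$

It suffices to show that $\mathbb E\min\{X,2\gamma\}\ge-C/k$.

If $X_0\le\gamma$, then $(x-\gamma)_+\le x^2/(4\gamma)$ and (12) give

$$
\mathbb E\min\{X,2\gamma\}\ge X_0-\frac{\operatorname{Var}X}{4\gamma}\ge X_0-\frac{15\gamma H^2}k\ge-\frac Ck.
$$

The last step uses (8) and $\gamma\le c_0$.

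If $X_0>\gamma$, then (8) gives $H^2\le CkX_0$, so $\operatorname{Var}X\le C\gamma X_0^2$. Thus $\mathbb P(X<\gamma/2)\le C\gamma$ by Chebyshev's inequality. Since $X\ge-7\gamma$, the expectation is nonnegative for small $c_0$.

*Step 4: exponential moments.* Put $\beta=\theta/(k\gamma)\le\theta$ and $\eta_1=\beta n$. We claim that

$$
\frac1{\eta_1}\log\mathbb Ee^{\eta_1\min\{X,6\gamma\}}\le\min\{\Gamma,6\gamma\}+\frac Ck. \tag{14}
$$

This is immediate when $\Gamma\ge6\gamma$. Otherwise, (8) gives $X_0\le C\gamma$ and $H^2\le Ck\gamma$.

Let $\tau$ be the first $j\ge0$ with $X_j\ge6\gamma$, or $n$ if there is none. Then $\min\{X,6\gamma\}\le X_\tau$. For $1\le i\le\tau$, (11) gives $\|\delta_{i-1}\|^2\le Ck\gamma$. It follows that $\beta|D_i'|$ and $\beta|D_i''|$ are at most $C\theta\le1/10$. Applying (10) at time $\tau-1$, and bounding the last term separately, also gives $\sum_{i\le\tau}\|u_i\|^2\le Ck$.

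For $|x|,|z|\le1/10$, we have $(x+z-4x^2)^2\le4x^2+2z^2$, and therefore

$$
e^{x+z-4x^2}\le1+x+z+2z^2.
$$

Apply this with $x=\beta D_i'$ and $z=\beta D_i''$, noting that $D_i''$ is independent of the past. By Lemma C1, the process

$$
\exp\Big(\eta_1(X_j-X_0)-4\beta^2\sum_{i\le j}(D_i')^2-2\beta^2\sum_{i\le j}\mathbb E(D_i'')^2\Big),
$$

stopped at $\tau$, is a supermartingale. Its two correction terms total at most $C\beta^2H^2k=C\eta_1\theta H^2/k$. Consequently,

$$
\frac1{\eta_1}\log\mathbb Ee^{\eta_1X_\tau}\le X_0+\frac{C\theta H^2}k\le\Gamma+\frac Ck,
$$

by (8) for small $\theta$. This proves (14).

Next, for every $g$ in the unit ball,

$$
\mathbb Ee^{(\ell(g^\circ)-\ell(g))/8}
\overset{(a)}\le1-\tfrac18\mathbb E\langle\nabla\ell(g^\circ),g-g^\circ\rangle
\overset{(b)}\le1,
$$

where $\ell$ is the loss on one example, (a) is exp-concavity, and (b) is optimality of $g^\circ$. Iterating along the online algorithm gives $\mathbb P(\widehat R-\widehat L_T>t)\le e^{-nt/8}$. Since $\eta_1\le n/16$, integrating this tail gives

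$$
\frac1{\eta_1}\log\mathbb Ee^{\eta_1(\widehat R-\widehat L_T)_+}\le\frac{16}n. \tag{15}
$$

*Step 5: proof of (S2).* Restore the index $T$, and write $f_T^\circ=Tg^\circ$. Let $F$ be a fixed function with values in the unit ball and empirical risk $\widehat R(F)$. The losses of $F$ and $f_T^\circ$ differ by at most $4\min\{1,\|F(x)-f_T^\circ(x)\|\}$. Thus

$$
\frac1{\eta_1}\log\mathbb Ee^{\eta_1(\widehat R(F)-\widehat R_T)}
\le R_\mu(F)-V(\mu,T)+16\beta\|F-f_T^\circ\|_\mu^2. \tag{16}
$$

By (13),

$$
\widehat R(F)-Z_T\le(\widehat R(F)-\widehat R_T)+\min\{X,6\gamma\}+(\widehat R_T-\widehat L_T)_+.
$$

Set $\eta=\eta_1/3=\theta n^2/(3k^2)$ and $v_T=V(\mu,T)-\min\{\Gamma_T,6\gamma\}$. Then

$$
\begin{aligned}
\mathbb E\operatorname{smin}_{\eta,w}(Z)
&\overset{(a)}\ge R_\mu(F)-\frac1\eta\log\sum_Tw_T\mathbb Ee^{\eta(\widehat R(F)-Z_T)}\\
&\overset{(b)}\ge\operatorname{smin}_{\eta,w}\big(v_T-16\beta\|F-f_T^\circ\|_\mu^2\big)-C/k,
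\end{aligned}
$$

where (a) is Jensen's inequality and (b) combines (14)–(16) by Hölder's inequality.

As a function of $F$, the last soft minimum attains a maximum on the finite-dimensional span of the $f_T^\circ$. At a maximizer, its gradient vanishes, so $F=\sum_T\pi_Tf_T^\circ$ for the minimizing distribution $\pi$ in (2). This $F$ takes values in the unit ball and is therefore admissible. For this choice, the soft minimum equals

$$
\sum_T\pi_Tv_T-16\beta\operatorname{Var}_\pi(f^\circ)+\mathrm{KL}(\pi\|w)/\eta.
$$

By (7), $\operatorname{Var}_\pi(f^\circ)\le2\operatorname{Var}_\pi(f_\lambda)+2\sum_T\pi_T\Gamma_T$. Take $\theta\le1/64$, so that $32\beta\le1/2$. Considering separately $\Gamma_T\le6\gamma$ and $\Gamma_T>6\gamma$ gives

$$
v_T-32\beta\Gamma_T\ge V(\mu,T)-\Gamma_T-192\beta\gamma\ge V_\lambda(\mu,T)-C/k.
$$

Finally, $1/\eta\ge16/n_0$. The soft minimum is therefore at least $\Psi_\lambda(\mu,w)-C/k$. ∎

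## B.4 Proof of Proposition 4

Put $k=lr^2$ and $\lambda=1/(6k)$. By (5), $\mathbb EZ_T=\int p\,d\nu$, where

$$
p(t)=a(t)q(s),\qquad s=1-(1-t)^l,\qquad a(t)=\frac s{lt},
$$

and $q$ is the polynomial of Lemma C3. We have $0\le1/a-1\le lt$ and

$$
\frac1p-1=\Big(\frac1a-1\Big)+\frac1a\Big(\frac1q-1\Big).
$$

Lemma C3 gives $kt/24\le1/p-1\le3kt$. Lemma C2 now gives (S1), together with

$$
\mathbb EZ_T\ge V_\lambda(\mu,T)+c\Delta. \tag{17}
$$

Apply Lemma C1 with $g^\circ=0$ and any horizon $N\le lr$. Since $\gamma=1$,

$$
\|g_i\|^2-\|g_{i-1}\|^2\le\|y_i\|^2-\|u_i\|^2.
$$

Thus $\sum_{i\le N}\|u_i\|^2\le N$, which implies $|\sum_{i\le N}Y_i|\le2N$. Jensen's inequality also gives $\sum_{i<N}\|A\mathbb Eg_i\|_\mu^2\le N$.

By (6), $|D_i'|\le(1+\sqrt{k\Delta})\|u_i\|$, while $|D_i''|\le\|\Phi_i\mathbb Eg_{N-i}\|$. The sum $\sum_{i\le N}\|y_i\|^2$ has variance at most $N$. Hence

$$
\operatorname{Var}\Big(\sum_{i\le N}Y_i\Big)\le C(1+k\Delta)N.
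$$

The score is a linear combination of these partial sums, with coefficients of total absolute value at most $2\cdot9^r/l$. It follows that

$$
|Z_T|\le C^r,\qquad\operatorname{Var}Z_T\le C^r(\Delta+1/k).
$$

Choose $C_1$ so large that $\eta=C_1^{-r}$ satisfies $\eta|Z_T-\mathbb EZ_T|\le1$ and $\eta\operatorname{Var}Z_T\le c(\Delta+1/k)$, with $c$ as in (17). Then

$$
-\frac1\eta\log\mathbb Ee^{-\eta Z_T}\ge\mathbb EZ_T-\eta\operatorname{Var}Z_T\ge V_\lambda(\mu,T)-c/k.
$$

Jensen's inequality, (2) and $\eta\le n_0/16$ give (S2). ∎

## B.5 Proof of the upper bound in Theorem 1

The zero predictor has excess risk at most $1$. Proposition 1, with uniform $w$ and $\lambda=2/\sqrt{n_0}$, gives $C(n_0^{-1/2}+h/n_0)$. It remains to attain the third entry of the minimum in (3).

If $n>n_0$, retain only $n_0$ examples per source task. This changes the claimed bound by at most a constant factor, because

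$$
\big(h/(Mn_0^2)\big)^{1/3}\le h/(Mn_0)+n_0^{-1/2}.
$$

We may therefore assume $n\le n_0$. We may also assume $n\ge c_0^{-2}$, since otherwise $1/n^2$ is bounded below and the zero predictor suffices.

Apply Propositions 2 and 3 with

$$
k=\max\Big\{\sqrt n,\ \min\big\{c_0n,\ \sqrt{n_0},\ (Mn^2/h)^{1/3}\big\}\Big\}.
$$

The excess risk is at most

$$
C\Big(\frac1k+\frac k{n_0}+\frac{hk^2}{Mn^2}\Big)
\le C\Big(\frac1{\sqrt{n_0}}+\frac h{Mn}+\Big(\frac h{Mn^2}\Big)^{1/3}+\frac1n\Big). \tag{18}
$$

Now put $x=M/(hn)$ and

$$
r=\Big\lfloor\min\Big\{n,\ \frac{\sqrt{n_0}}n,\ \frac{\log x}{2\log C_1}\Big\}\Big\rfloor.
$$

If $r<2$, then $1/n\le Cn_0^{-1/2}+C/(n\log(e+x))$, and (18) proves the claim.

Otherwise, use Proposition 4. Here $nr/2\le k\le nr\le\sqrt{n_0}\le n_0/12$, and $C_1^r\le\sqrt x$. Proposition 2 gives

$$
C\Big(\frac1{nr}+\frac1{\sqrt{n_0}}+\frac1{n\sqrt x}\Big)
\le C\Big(\frac1{\sqrt{n_0}}+\frac1{n^2}+\frac1{n\log(e+x)}\Big).\qquad∎
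$$

## B.6 Proof of Corollary 1

The reproducing property gives $\|g(z)\|\le\|g\|\|z\|^{1/2}$ and $\|g(z)-g(z')\|\le\|g\|\|z-z'\|^{1/2}$. The first inequality verifies the feature bound in Assumption 1.

Choose a subset of $\Theta$ of size at most $(2+2\Lambda n_0)^P$ that approximates every network uniformly within $1/n_0$. For heads in the unit ball, this changes predictions by at most $n_0^{-1/2}$ and risks by at most $4n_0^{-1/2}$. Apply Theorem 1 to the resulting finite class. ∎

## B.7 Proof of Proposition 5

Let $\sigma=\sigma^+-\sigma^-$ be the signed measure of Lemma C4, and let $\bar P=(P_++P_-)/2$. Take a Poisson process $\{(a_i,o_i)\}$ on $(0,1]\times\Omega$ with finite intensity

$$
\sigma^+\otimes P_-+\sigma^-\otimes P_+=|\sigma|\otimes\bar P-\sigma\otimes(P_+-\bar P).
$$

Write $\mathbb E^\circ$ for its expectation. Set $\Xi=P_++\sum_ia_i\delta_{o_i}$ and $S=\Xi(\Omega)$.

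For $f:\Omega\to\mathbb R$ and $1\le j\le r$, the $j$th cumulant of $\Xi(f)$ is

$$
\mathbf 1_{\{j=1\}}P_+(f)+\bar P(f^j)\int a^jd|\sigma|-(P_+-\bar P)(f^j)\int a^jd\sigma.
$$

By Lemma C4, this equals

$$
\mathbf 1_{\{j=1\}}\bar P(f)+\bar P(f^j)\int a^jd|\sigma|.
$$

Hence $\mathbb E^\circ\Xi(f)^r$ depends on $P_\pm$ only through $\bar P$. By polarization, so does $\mathbb E^\circ\Xi^{\otimes r}$.

Change the law of the process by the density $S^r/\mathbb E^\circ S^r$, and put $\xi=\Xi/S$. Under the new law,

$$
\mathbb E\xi^{\otimes r}=\frac{\mathbb E^\circ\Xi^{\otimes r}}{\mathbb E^\circ S^r}.
$$

This proves property 1. Property 3 holds under the Poisson law and is preserved because the density depends only on the weights.

For $\psi\ge0$,

$$
\mathbb E\sum_i\psi(a_i)
\overset{(a)}=\int\psi(a)\frac{\mathbb E^\circ(S+a)^r}{\mathbb E^\circ S^r}\,d|\sigma|(a)
\overset{(b)}\le\int\psi(a)(1+a)^r\,d|\sigma|(a),
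$$

where (a) is the Mecke formula (Last & Penrose, 2017, Theorem 4.1) and (b) uses $S\ge1$. Taking $\psi(a)=1$ and $\psi(a)=a$ proves property 2. ∎

## B.8 Proof of the lower bound in Theorem 1

*The operators.* Fix positive integers $r,G,U$ and $\alpha\in(0,1/2]$. Inputs are triples

$$
(b,v,z)\in[G]\times[U]\times\{\pm1\}^{2^h}.
$$

We call $b$ the group and $v$ the identifier. On $\mathcal H_{\rm out}=\mathbb R^G\oplus\mathbb R^{G\times U}$, define

$$
(T_jg)(b,v,z)=(g_bz_j+g_{b,v})/\sqrt2,\qquad j\in[2^h].
$$

These operators satisfy Assumption 1. If $g$ is identified with the function $T_1g$, then $T_j$ is the Koopman operator of the transposition of $z_1$ and $z_j$.

*The environments.* Let $\Omega$ consist of triples $(v,z,t)$ with $t\in\{\pm1\}$. Let $P_{j,\pm}$ be uniform on $\{t=\pm z_j\}$. Their average is uniform on $\Omega$ for every $j$.

A task from $\rho_j$ consists of independent fair signs $\zeta_b$ and independent distributions $\xi_b$, for $b\in[G]$. If $r\ge2$, draw $\xi_b$ from Proposition 5 applied to $P_{j,\pm}$, and denote its normalizer by $S_b$. If $r=1$, set $\xi_b=P_{j,+}$ and $S_b=1$.

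To draw an example, choose $b$ uniformly and draw $(v,z,t)\sim\xi_b$. The input is $(b,v,z)$, and the label $y\in\{\pm1\}$ has mean $\alpha\zeta_bt$. Thus

$$
R_\mu(f)=1-\alpha^2+\mathcal D_\mu(f),\qquad
\mathcal D_\mu(f):=\mathbb E_\mu\big(f(b,v,z)-\alpha\zeta_bt\big)^2.
$$

*The benchmark.* Set $g_b=\sqrt2\alpha\zeta_b$. For each added atom $(v,z,t)$ in group $b$, set $g_{b,v}=\sqrt2\alpha\zeta_b(t-z_j)$. Set all other coordinates to zero.

Let $Q$ be the total number of added atoms. If their identifiers are distinct, this head is well defined and predicts $\alpha\zeta_bt$ on every added atom. Moreover,

$$
\|g\|^2\le2\alpha^2G+8\alpha^2Q,\qquad\mathcal D_\mu(T_jg)\le4\alpha^2Q/U.
$$

If identifiers coincide or $\|g\|>1$, use the zero head, for which $\mathcal D_\mu=\alpha^2$. Given the weights, identifiers are independent and uniform, so the probability of a coincidence tends to zero as $U\to\infty$. Since $\mathbb EQ\le768Gr^2$, Markov's inequality gives

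$$
\mathbb E_{\rho_j}\min_{\|g\|\le1}\mathcal D_\mu(T_jg)\le\alpha^2\big(C\alpha^2Gr^2+o(1)\big),\qquad U\to\infty. \tag{19}
$$

When $r=1$ and $2\alpha^2G\le1$, the left side is zero.

*The information in the data.* Let $J$ be uniform on $[2^h]$ and draw the data from $\rho_J$. Their mutual information $I$ with $J$ is at most the average divergence of their conditional law from any fixed reference law.

Condition on all group indices. Different groups and tasks are then independent given $J$. A group containing $N\le r$ examples has a law that does not depend on $J$. For $r\ge2$ this is Proposition 5, and for $r=1$ it follows from the random sign. Use that common law as the reference.

For a group containing $N>r$ examples, the law of the inputs still does not depend on $J$, because $(v,z)$ is uniform under both $P_{j,+}$ and $P_{j,-}$. Use this input law with independent fair labels as the reference. Condition on the inputs and the variables $t$, and average over $\zeta_b$. Convexity and $\mathrm{KL}\le\log(1+\chi^2)$ bound the divergence by

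$$
\log\frac{(1+\alpha^2)^N+(1-\alpha^2)^N}2\le\min\Big\{N\alpha^2,\binom N2\alpha^4\Big\}.
$$

The second bound uses $\binom N{2i}\le\binom N2^i/i!$.

In a source task, $N\sim\mathrm{Bin}(n,1/G)$. Counting pairs inside subsets of size $r+1$ gives

$$
\mathbb E\Big[\binom N2\mathbf 1_{\{N>r\}}\Big]\le\kappa:=\binom{r+1}2\binom n{r+1}G^{-r-1}.
$$

Adding the source and target contributions yields

$$
I\le n_0\alpha^2+M\min\{n\alpha^2,\ G\kappa\alpha^4\}. \tag{20}
$$

*The risk of an arbitrary learner.* Suppose that $h\ge20$ and $I\le h/10$. Clipping $\widehat f$ to $[-\alpha,\alpha]$ does not increase $\mathcal D_{\mu_0}$, so assume it is clipped. For uniform $(v,z)$, let

$$
\widehat f_{b,j}:=\mathbb E_{v,z}[\widehat f(b,v,z)z_j].
$$

By Bessel's inequality, the list $\mathcal L_b=\{j:|\widehat f_{b,j}|\ge\alpha/2\}$ has at most four elements. Fano's inequality for lists gives

$$
\mathbb P(J\in\mathcal L_b)\le\frac{I+\log2}{(h-2)\log2}\le\frac14.
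$$

For the target task, also $\mathbb P(S_b>4\cdot769)\le1/4$. The component $P_{J,+}$ of group $b$ contributes at least

$$
\frac{(\alpha-|\widehat f_{b,J}|)^2}{GS_b}
$$

to $\mathcal D_{\mu_0}(\widehat f)$. Summing over $b$ gives $\mathbb E\mathcal D_{\mu_0}(\widehat f)\ge c\alpha^2$.

Compare this with (19), and take $U$ large. There is an absolute constant $c_1\in(0,1/20]$ such that

$$
h\ge20,\quad I\le h/10,\quad\alpha^2Gr^2\le c_1
\quad\Longrightarrow\quad\mathfrak E\ge c\alpha^2. \tag{21}
$$

*Choice of parameters.* In (i)–(iii), assume $h\ge20$ and take a sufficiently small absolute constant $c_2$.

(i) Take $r=G=1$ and $\alpha^2=c_2\min\{1,h/n_0,h/(Mn)\}$. The first source bound in (20) verifies (21).

(ii) Take $r=1$, $\alpha^2=c_2\min\{1,h/n_0,(h/(Mn^2))^{1/3}\}$ and $G=\lfloor c_1/\alpha^2\rfloor$. The source contribution to (20) is at most $Mn^2\alpha^4/G\le CMn^2\alpha^6$. Again (21) applies.

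(iii) Take

$$
r=\max\Big\{2,\ \min\big\{n,\lceil\log_2(e+M/(hn))\rceil\big\}\Big\},\qquad
G=\lceil16n/r\rceil,\qquad
\alpha^2=c_2\min\Big\{\frac h{n_0},\frac1{nr}\Big\}.
$$

Then $Gr^2\le18nr$, and

$$
\kappa\le2^{r+1}(e/16)^{r+1}\le2^{-r},\qquad\kappa=0\ \text{ if }r\ge n. \tag{22}
$$

Also $G\alpha^4\le c_1^2/n$. If $r<n$, then $2^{-r}\le hn/M$. In either case, the source contribution is at most $c_1^2h$. Thus (21) applies, and $1/(nr)$ dominates the last two terms of (3) up to a constant.

(iv) Let $h'=\lfloor h/(2M)\rfloor$, and suppose that $h'\ge20$. Take $2M$ disjoint copies of the input space, with $r=G=1$ and $h'$ in place of $h$. An operator chooses one index in each copy, so there are at most $2^h$ operators. Draw the hidden indices independently, and let each task lie in a uniformly chosen copy.

With probability at least $1/2$, no source task lies in the target's copy. Conditional on such a placement of the tasks, the information about that copy's index is at most $n_0\alpha^2$. The benchmark has $\mathcal D_\mu=0$, and $\mathcal D_\mu\ge0$ for every predictor. The argument for (21), with $\alpha^2=c_2\min\{1,h'/n_0\}$, therefore gives

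$$
\mathfrak E\ge c\min\{1,h/(Mn_0)\}.
$$

(v) Use only $T_1$ and $\rho_1$, with $r=1$, $G=\lceil\sqrt{n_0}\rceil$ and $\alpha^2=1/(16G)$. The source data are independent of the target signs. Flipping one sign changes the law of the target sample by a divergence of at most $4n_0\alpha^2/G\le1/4$. By Pinsker's inequality, $\zeta_b\widehat f_{b,1}\le0$ with probability at least $1/4$. On this event, group $b$ contributes at least $\alpha^2/G$ to $\mathcal D_{\mu_0}$. Hence $\mathfrak E\ge cn_0^{-1/2}$.

If $h<20$, then (v) already dominates $h/n_0$. If $h'<20$, it dominates $h/(Mn_0)$. The maximum of (i)–(v) is thus at least $c\varepsilon_\star$ in all cases. ∎

## B.9 Proof of Theorem 2

Use the construction of Appendix B.8 with labels $y=\alpha\zeta_bt$, and choose

$$
r=\max\Big\{2,\ \min\big\{n,\lceil\log_2(e+360Mn/h)\rceil\big\}\Big\},\qquad
G=\lceil16n/r\rceil,\qquad\alpha^2=\frac{c_2}{nr}.
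$$

A group with $N\le r$ examples again has a law independent of $J$. A group with $N>r$ examples has divergence at most $N\log2$ from the reference with independent fair labels in $\{\pm\alpha\}$. Since $N\le2\binom N2$ in this case and $G\le9n$, (22) gives

$$
I\le n_0+2MG\kappa\le h/20+h/20.
$$

The component $P_{J,+}$ of group $b$ contributes at least $(\alpha-|\widehat f_{b,J}|)/(GS_b)$ to the absolute risk of a clipped predictor. The same list argument shows that every learner has expected risk at least $c\alpha$.

The head used in (19) has expected absolute risk at most $\alpha(C\alpha^2Gr^2+o(1))$. For small $c_2$ and large $U$, this is at most half the learner's lower bound. Therefore $\mathfrak E_{\rm abs}\ge c/\sqrt{nr}$. ∎

# C Internal Lemmas

**Lemma C1** (martingale representation). *Run (4) for $s$ steps and fix $g^\circ\in\mathcal H_{\rm out}$. Put*

$$
e_i=y_i-\Phi_ig^\circ,\qquad\delta_i=g_i-g^\circ,\qquad\bar\delta_i=\mathbb E\delta_i,\qquad u_i=\Phi_i\delta_{i-1}.
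$$

*Then*

$$
W:=\sum_{i\le s}(\|e_i\|^2-Y_i)=\sum_{i\le s}\langle e_i,u_i\rangle-\gamma^{-1}\langle g^\circ,g_s\rangle.
$$

*Moreover, $\mathbb E_iW-\mathbb E_{i-1}W=D_i-\mathbb E_{i-1}D_i$, where $D_i=D_i'+D_i''$ and*

$$
D_i'=\langle e_i-\Phi_i\bar\delta_{s-i},u_i\rangle,\qquad D_i''=\langle\Phi_i\bar\delta_{s-i},e_i\rangle.
$$

*Proof.* The first identity follows from $Y_i=\langle e_i+\Phi_ig^\circ,e_i-u_i\rangle$ and $g_i-g_{i-1}=\gamma\Phi_i^*(e_i-u_i)$.

Put $v=\mathbb E\Phi_i^*e_i$. Since $\mathbb E_i\delta_{i+1}=(I-\gamma\Sigma)\delta_i+\gamma v$, we have

$$
\bar\delta_j=\gamma\sum_{l<j}(I-\gamma\Sigma)^lv-(I-\gamma\Sigma)^jg^\circ.
$$

Using the same recursion to condition the future terms of $W$ gives

$$
\mathbb E_iW=\sum_{j\le i}\langle e_j,u_j\rangle+\gamma^{-1}\langle\bar\delta_{s-i},\delta_i\rangle+d_i,
$$

with $d_i$ deterministic. Substitute $\delta_i=\delta_{i-1}+\gamma\Phi_i^*(e_i-u_i)$ and subtract the conditional mean. □

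**Lemma C2** (spectral comparison). *If $p:[0,1]\to(0,1]$ satisfies $kt/24\le1/p(t)-1\le3kt$, then*

$$
V_{1/(6k)}+c\Delta\le\int p\,d\nu\le V+48/k-c\Delta.
$$

*Proof.* Put $z=kt$. Both

$$
\frac1{1+3z}-\frac1{1+6z}
\qquad\text{and}\qquad
\frac1{1+z/48}-\frac1{1+z/24}
$$

are at least $c\min\{z,1/z\}$. Integrate, and use (5) and $V_{48/k}\le V+48/k$. □

**Lemma C3** (extrapolation polynomial). *For $r\ge2$ and $s=\sin^2\varphi\in[0,1]$, let*

$$
q(s):=\frac{\sum_{j=1}^r\sin^2(j\varphi)}{s\sum_{j=1}^rj^2},\qquad q(0):=1.
$$

*Then $q(s)=\sum_{j<r}\omega_j(1-s)^j$ with $\sum_j|\omega_j|\le9^r$, and*

$$
r^2s/24\le1/q(s)-1\le2r^2s.
$$

*Proof.* The ratio $\sin(j\varphi)/\sin\varphi$ is the Chebyshev polynomial of the second kind of degree $j-1$ in $\cos\varphi$. Its three-term recurrence bounds the sum of its absolute coefficients by $3^{j-1}$. Its square is a polynomial of degree $j-1$ in $\cos^2\varphi=1-s$. This proves the first assertion.

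Fejér's identity gives $j^2-\sin^2(j\varphi)/\sin^2\varphi=4\sum_{i=1}^{j-1}(j-i)\sin^2(i\varphi)$. Summing over $j$ yields

$$
\frac1{q(s)}-1=s\,\frac{\sum_{i=1}^r2(r-i)(r-i+1)\sin^2(i\varphi)}{\sum_{i=1}^r\sin^2(i\varphi)}.
$$

The coefficients are at most $2r^2$. They are at least $3r^2/8$ for $i\le\lceil r/2\rceil$. These indices contribute at least one eighth of the denominator, as one sees by summing

$$
\sin^2(i\varphi)\le2\sin^2(\lfloor i/2\rfloor\varphi)+2\sin^2(\lceil i/2\rceil\varphi).
$$

The lower bound follows because $3/64\ge1/24$. □

**Lemma C4** (a signed quadrature rule). *For every $r\ge2$, there is a finite signed measure $\sigma$ on $(0,1]$ such that*

$$
\int a^jd\sigma=\mathbf 1_{\{j=1\}}\quad(1\le j\le r),\qquad
\int(r^{-2}+a)(1+a)^rd|\sigma|\le768.
$$

*Proof.* Let $p$ have degree at most $r$, with $p(0)=0$ and $|p(a)|\le(r^{-2}+a)(1+a)^r$ on $[0,1]$. Using $q$ from Lemma C3, define

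$$
\widetilde p(t)=q(t)(1-t)^rp\big(t/(1-t)\big).
$$

This polynomial has degree at most $2r$, and $\widetilde p'(0)=p'(0)$. On $[0,1/2]$,

$$
|\widetilde p(t)|\le\frac{r^{-2}+2t}{1+r^2t/24}\le\frac{48}{r^2}.
$$

Markov's polynomial inequality states that $\max|P'|\le(2D^2/L)\max|P|$ for a polynomial of degree at most $D$ on an interval of length $L$. It gives $|p'(0)|\le768$.

Thus $p\mapsto p'(0)$ has norm at most $768$ in the weighted supremum norm, on polynomials of degree at most $r$ that vanish at zero. The Hahn–Banach and Riesz representation theorems provide a measure on $[0,1]$ with the stated properties. Any mass at zero can be discarded, since all these polynomials vanish there. □
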